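# Adaptive Data Analysis Forces Data Reconstruction, Even in the Balanced Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanism for adaptive data analysis holds $n$ i.i.d. records from an unknown distribution, and must answer adaptively chosen statistical queries accurately with respect to that distribution. The classical attacks on such mechanisms identify records of the sample, but they start from a short list of candidates. We ask what can be recovered by a *balanced* adversary in the sense of Nissim, Stemmer and Tsfadia, whose analyst knows nothing but the prior.

We show that accuracy alone forces disclosure. Let each record carry a $b$-bit secret that is uniformly distributed in the population. We construct an efficient balanced adversary that asks $O(bn^4)$ queries in two rounds, and outputs the complete secrets of $\Omega(\min\{n,1/\alpha^2\})$ records from every mechanism with error $\alpha\le 1/10$. The mechanism may be computationally unbounded, and no hardness assumption is used.

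More generally, consider $r$ rounds, $\ell\ge \mathrm{poly}(n,b)$ queries, and a sample large enough for sample splitting. We prove that the number of secrets that an accurate mechanism can be forced to disclose is
$$\Theta\big((r-1)\log \ell\,/\,\alpha^2\big).$$
This number is zero for non-adaptive queries, and it reaches $\Omega(n)$ at constant error. It is also zero, for any number of rounds, if accuracy is only required with respect to the sample. The disclosure is therefore a cost of statistical validity under adaptivity.

## 1 Introduction

A statistical study should teach us about a population without revealing the individuals who were sampled from it. In adaptive data analysis (ADA), where each question may depend on earlier answers, these two goals are usually seen as allies. Differentially private mechanisms remain valid for about $n^2$ adaptive queries [DFH+15, BNS+16]. Conversely, the attacks of Hardt and Ullman [HU14] and Steinke and Ullman [SU15] break validity by first finding out which records the mechanism holds.

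The analyst in those attacks chooses the distribution. It therefore knows every record that might be sampled, and only has to decide which ones were. Nissim, Stemmer and Tsfadia [NST23], like Elder [Eld16], objected to this advantage. They split the adversary into two parts that cannot communicate, and called the resulting adversary *balanced*. We use their model to ask what an analyst can learn about records that it has never seen.

> **Game 1.1** (Reconstruction game between a mechanism $\mathsf M$ and a balanced adversary $\mathsf A=(\mathsf A_1,\mathsf A_2)$).
>
> - The *sampler* $\mathsf A_1$ draws a distribution $\mathcal D$ over records, each of which contains a $b$-bit secret. $\mathsf M$ receives $n$ i.i.d. records from $\mathcal D$. The *analyst* $\mathsf A_2$ receives nothing.
> - In each of $r$ rounds, $\mathsf A_2$ sends a batch of queries with values in $[-1,1]$, and $\mathsf M$ answers them. There are at most $\ell$ queries in total.
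> - $\mathsf A_2$ outputs a list of strings.
>
> $\mathsf M$ *errs* if its answer to some query $q$ is more than $\alpha$ away from $\mathrm E_{x\sim\mathcal D}[q(x)]$. The analyst *exposes $k$ records* if its list consists of the secrets of $k$ different records of the sample.

We require the secret of a random record to have the same distribution, say uniform, under every $\mathcal D$ that the sampler may draw. Then even full knowledge of the population says nothing about the secrets in the sample, and an accurate mechanism has no apparent reason to reveal them.

Known attacks do not apply to this game. Linear reconstruction [DN03] needs the identifiers of the records, and with polynomially many queries it needs error about $1/\sqrt n$. Fingerprinting attacks [BUV14, DSS+15] tolerate constant error, but they test a record that the attacker already has. Indeed, Kaplan, Mansour, Nissim and Stemmer [KMNS25] showed that under the standard fingerprinting prior, even exact averages do not allow reconstruction.

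**Question 1.2.** *Beyond the range of differential privacy, can a mechanism be accurate while keeping all secrets from a balanced adversary?*

We show that it can for one round of queries and cannot for two. We also determine, up to a constant factor, how many secrets are lost in any number of rounds.

### 1.1 Our Results

Our first result is an attack that needs no side information.

**Theorem 1.3** (Reconstruction is unavoidable, informal). *Let $\alpha\le 1/10$.*

1. *An efficient balanced adversary, using two rounds and $O(bn^4)$ queries, exposes $\Omega(\min\{n,1/\alpha^2\})$ records of every mechanism that does not err.*
2. *For $\ell\ge\mathrm{poly}(n,b)$ and $n\ge r\ln\ell/\alpha^2$, a balanced adversary using $r$ rounds and $\ell$ queries exposes $\Omega((r-1)\log\ell/\alpha^2)$ records of every mechanism that does not err.*

The same adversary works against all mechanisms, including unbounded ones that know its code. Its analyst is deterministic, so anyone who reads the transcript learns the same secrets. With high probability the list contains no wrong guesses. The adversary of Item 2 runs in time $\mathrm{poly}(\ell)$ when $r=2$, and also when $r$ and $\alpha$ are constants. In other cases its records may be exponentially long.

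At error $1/10$, polynomially many queries in $\Theta(n/\log n)$ rounds thus expose a constant fraction of the sample. Accurate mechanisms do exist in this range. Our second result gives one, and shows that the attack exposes the optimal number of records.

**Theorem 1.4** (Matching defenses, informal). *For every sampler as above:*

1. *If $n\ge C r\log\ell/\alpha^2$ for a suitable constant $C$, there is an accurate mechanism for $r$ rounds whose transcript is independent of all but $O((r-1)\log\ell/\alpha^2)$ of the secrets.*
2. *If $n\ge C\log\ell/\alpha^2$, there is a mechanism for any number of rounds whose answers are $\alpha$-close to the* empirical *means, and whose transcript is independent of all the secrets.*

So neither adaptivity nor population accuracy forces any disclosure by itself. Together they force a mechanism to give up, for each round after the first, about as many records as are needed to answer a round from scratch.

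**Consequences for model release.** A synthetic dataset or a generative model defines an answer to every query, so the attack can be run on it offline. Under our prior, a release that stays valid for a two-round analysis lets a public polynomial-time algorithm print the secrets of some of its training records (Corollary 3.5).

### 1.2 Comparison with [KMNS25]

The closest work is that of Kaplan et al. [KMNS25]. Building on [CKM+24], they define *Bayesian extraction safety*, which is security against reconstruction by an attacker who knows only the prior. They prove that exact marginals are safe under the Tardos prior. They conclude that, in some cases, fingerprinting lower bounds disappear when the goal is only to prevent reconstruction.

Their marginals problem is non-adaptive and measures error on the sample. Theorem 1.4 shows that, for the secrets considered here, either feature allows perfect protection under every prior. Theorem 1.3 shows that when both are dropped, a fingerprinting lower bound holds for reconstruction too. Table 1 compares the attacks.

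| | Attacker's prior knowledge | Error tolerated | Outcome |
|---|---|---|---|
| [DN03] | Identifiers of all records | $o(1/\sqrt n)$ | One secret bit of most records |
| [DSS+15] | Target record and a reference record | Constant | Membership |
| [HU14, SU15] | The distribution, including its support | Constant | Membership, then a wrong answer |
| [NST23] | The prior | Constant | A wrong answer (efficient mechanisms, assuming identity-based encryption) |
| Theorem 1.3 | The prior | Constant | Complete $b$-bit secrets (all mechanisms) |

**Table 1:** Attacks that use polynomially many queries.

### 1.3 Techniques

Suppose that the mechanism draws $\mathcal D'$ from the posterior given its sample, and answers every query according to $\mathcal D'$. The transcript then has exactly the distribution it would have if the answers came from $\mathcal D$. It contains no information on the secrets, and the analyst cannot notice anything wrong. This observation underlies Theorem 1.4. It also shows that an attack must rely on queries whose answers the analyst cannot check.

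#### 1.3.1 Tracing by the Population

We start from a fingerprinting code [BS98, Tar08]. This is a random table whose columns have hidden biases, and each record holds one entry of each column. In the first round the analyst asks for the biases. Accurate answers must correlate with the entries of some sampled records, by an amount of order $1/n$. Measuring this correlation requires the table, which the analyst does not have.

Our main idea is to let the population measure it. Every record also holds a random $\eta$ fraction of the columns in full, and we say that it *audits* them. In the second round the analyst embeds the first-round answers in queries of the form "according to the columns that you audit, was this row used?" If the row was used heavily, most of the population says yes, and an accurate mechanism has to report this.

Two requirements determine the parameters. The sample audits an $n\eta$ fraction of the columns, and on these the mechanism can hide its own rows or frame others. Taking $\eta\ll 1/n^2$ makes their effect smaller than the signal. A single auditor needs about $n^2$ columns to see the signal. Hence about $n^4$ columns suffice.

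#### 1.3.2 From Membership to Secrets

Each record has a short random *tag*. A column has two entries for each tag, and it has a hidden position in $[b]$. A record holds the entry selected by the bit of its secret at that position. The mechanism cannot tell which position an unaudited column refers to. So if it relies on a record, it leaks all $b$ bits of the secret at the same rate.

#### 1.3.3 The Optimal Number of Records

The usual fingerprinting score is linear in the error of the answer, and leads to $\Omega(1/\alpha^2)$ records. We use a score that is exponential in the error. A set of $K$ records can account for the total score only through large deviations, which are too rare. The remaining records must then carry score $e^{-O(1+\alpha^2K)}$, which is detectable up to $K=\Omega(\log\ell/\alpha^2)$. To continue for more rounds, the analyst moves to a new table in which the exposed records hold no entries.

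### 1.4 Perspective of Key Agreement

Nissim et al. [NST23] proved that balanced attacks of a certain structure imply key agreement, and hence cannot defeat unbounded mechanisms. That structure requires the analyst to know a true answer that cannot be computed from the transcript. Our analyst has no private information, so their theorem does not apply.

As a by-product, running our attack until it would have to expose $n+1$ records makes every mechanism err within $O(n^5)$ queries. This rules out the domain-independent mechanism for exponentially many queries that [NST23] asked about. We do not optimize this bound. Our subject is the range in which accuracy is possible.

### 1.5 Other Related Work

Brown et al. [BBF+21] showed that some learning tasks force high mutual information between a model and its sample, which does not by itself give an extraction algorithm. Attias et al. [ADH+24] trace a number of records proportional to the sample complexity of convex optimization, given the candidate records. Levi and Dagan [LD26] obtain reconstruction from membership inference, with a distribution chosen for each learner and an attacker that knows it or can sample from it. Cohen and Nissim [CN20] single out a record using exact counts. Tracing long embedded identities under cryptographic assumptions was studied by Nishimaki, Wichs and Zhandry [NWZ16].

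We borrow several tools. The integration by parts in Lemma 3.8 is a form of the fingerprinting lemma [DSS+15], written with the likelihood score as in [CWZ23]. Removing traced records and repeating comes from [HU14, SU15]. Section 4 combines sample splitting (see [DFH+15]) with the standard symmetry between a parameter and a posterior sample (see, e.g., [RV16]).

### 1.6 Conclusions and Open Problems

Limiting the analyst's knowledge to the prior does not protect individuals from an accurate adaptive analysis. Our bound on the number of exposed records is tight up to constants, but we do not know the optimal number of queries. At constant error, differential privacy allows about $n^2$ queries [BNS+16] and prevents reconstruction [BCH22], while our attack uses $O(bn^4)$. What is the right exponent? Our prior is also designed for the attack. Do natural priors have a similar auditing structure? Finally, the defenses of Theorem 1.4 sample from a posterior, and it would be useful to know when they can be made efficient.

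## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The $h$-th bit of a string $s$ is $s[h]$. For a query $q$, we denote by $q(\mathcal D)$ its mean under a distribution $\mathcal D$, and by $q(\mathcal S)$ its average over a sample $\mathcal S$. Angles are taken modulo $2\pi$.

### 2.2 Distributions and Random Variables

**Fact 2.1** (Hoeffding's inequality). *If $X_1,\dots,X_k$ are independent and take values in $[-c,c]$, then for $u>0$,*
$$\Pr\Big[\sum_i (X_i-\mathrm EX_i)\ge u\Big]\le e^{-u^2/(2kc^2)}.$$

**Fact 2.2** (Bernstein's inequality). *Let $X_1,\dots,X_k$ be independent, with $|X_i|\le M$ and $\sum_i \mathrm E|X_i|\le V$. Then for $0<u\le V$,*
$$\Pr\Big[\Big|\sum_i (X_i-\mathrm EX_i)\Big|> u\Big]\le 2e^{-u^2/(4MV)}.$$

This follows from the usual form, since the total variance is at most $MV$ and the centered variables are bounded by $2M$.

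### 2.3 Balanced Adversaries and Secrets

Records belong to a finite domain $\mathcal X=\{0,1\}^b\times\mathcal Y$, and the first component of a record is its *secret*. Let $\mathcal W$ be a distribution over $\{0,1\}^b$.

**Definition 2.3.** A sampler is a *$\mathcal W$-sampler* if, for every $\mathcal D$ that it may draw, the secret of $x\sim\mathcal D$ has distribution $\mathcal W$.

In Game 1.1 the sampler, the analyst and the mechanism use independent coins. The mechanism may depend on the code of both parts of the adversary, and may evaluate queries anywhere in $\mathcal X$. It is *$(\alpha,\beta)$-accurate against $\mathsf A$* if it errs with probability at most $\beta$, over all the randomness of the game.

## 3 Constructing a Balanced Reconstruction Attack via Auditing

The attack has $P$ phases. Each phase takes two rounds and exposes $K$ records. Throughout this section,
$$n\ge10,\qquad 1\le b\le 2^n,\qquad 1\le K\le n,\qquad 1\le P\le n+1.$$
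We describe the attack for $1/n\le\alpha\le 1/10$. For smaller $\alpha$ we run it with $\alpha=1/n$, which only affects the constants in Theorem 3.3.

**Parameters.** Let
$$\gamma=10\alpha,\qquad \lambda=64\gamma K+8\sqrt K,\qquad \kappa=e^{-2\lambda\gamma},\qquad \tau=\kappa/n .$$
Note that $\gamma\le1$, $\;8\le\lambda\le72n$ and $\tau\le 1/n\le\alpha$. Choose the number of tags $m$ and the audit rate $\eta$ to be powers of two with
$$\frac{10^7n}{\tau^3}\le m\le \frac{4\cdot10^7n}{\tau^3},\qquad \frac{\tau}{160n}\le\eta\le\frac{\tau}{40n}.$$
Let $N=mb$ and $L=\lceil 2PK/\alpha\rceil$, so that $L\le m$.

**Entries.** For an angle $\theta$, let $\mu(\theta)=\frac12(\cos\theta,\sin\theta)$. Let $p_\theta$ be the distribution on $\{-1,1\}^2$ with independent coordinates and mean $\mu(\theta)$. Its score function is
$$g(\theta,e)=\frac{\partial}{\partial\theta}\ln p_\theta(e)=\frac{-e_1\sin\theta}{2+e_1\cos\theta}+\frac{e_2\cos\theta}{2+e_2\sin\theta}.$$
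We have $|g|\le2$ and $\mathrm E_{e\sim p_\theta}[g(\theta,e)]=0$.

**Weights.** Let $\psi$ be the continuous $2\pi$-periodic function that equals $e^{\lambda(u-\gamma)}$ for $u\in[-\gamma,\gamma]$ and is linear on $[\gamma,2\pi-\gamma]$. Set $\psi'=0$ at its two corners. Then
$$\kappa\le\psi\le1,\qquad|\psi'|\le\lambda,\qquad \psi'(u)=\lambda\psi(u)\ \text{ for }|u|<\gamma. \tag{1}$$

We describe the algorithms with real numbers. Appendix A handles finite precision.

> **Algorithm 3.1** (Sampler $\mathsf A_1$).
>
> **Tables.** For each $B\subseteq\mathbb Z_L$ with $|B|\le(P-1)K$, draw an independent table with $N$ independent columns. Column $t$ consists of:
>
> - a uniform angle $\theta_t$ and an independent uniform position $h_t\in[b]$;
> - entries $e_t(j,v)$ for $j\in[m]$ and $v\in\{0,1\}$, drawn i.i.d. from $p_{\theta_t}$.
>
> A tag $j$ is *blocked* in table $B$ if $(j\bmod L)\in B$.
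>
> **The distribution $\mathcal D$.** With the tables fixed, a random record consists of:
>
> 1. A secret $s\sim\mathcal W$ and an independent uniform tag $j\in[m]$.
> 2. For each table and each $t\in[N]$, a *mark* $z_t$. It equals $(0,0)$ if $j$ is blocked in that table, and $e_t(j,s[h_t])$ otherwise.
> 3. An *audit set* $U\subseteq[N]$, which contains each index independently with probability $\eta$, and a copy of column $t$ of every table for each $t\in U$.

> **Algorithm 3.2** (Analyst $\mathsf A_2$).
>
> Set $B=\emptyset$ and repeat the following phase $P$ times. Marks and columns refer to the current table $B$.
>
> 1. **First round.** For each $t\in[N]$, query the two coordinates of the mark $z_t$. Let $a_t$ be the angle of the pair of answers (or $0$ if both answers are zero).
> 2. **Second round.** For each triple $w=(j,h,v)\in[m]\times[b]\times\{0,1\}$, define
> $$F_t(w)=\mathbf 1[h_t=h]\cdot\psi(a_t-\theta_t)\cdot g(\theta_t,e_t(j,v)).$$
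> Ask the query $q_w$ that, on a record $x$ with audit set $U$, outputs $1$ if
> $$\widehat\Phi_x(w):=\frac1{\eta m}\sum_{t\in U}F_t(w)\ \ge\ \frac\tau2,$$
> and outputs $0$ otherwise. *Accept* $w$ if the answer exceeds $1/2$.
> 3. **Decoding.** A tag $j$ is *decoded* if for every $h\in[b]$ exactly one triple $(j,h,v_h)$ is accepted. If fewer than $K$ tags are decoded, halt. Otherwise, for each of the $K$ smallest decoded tags $j$, output $(v_1,\dots,v_b)$ and add $j\bmod L$ to $B$.

The analyst does not know the values $F_t(w)$. The query $q_w$ is specified by $B$, $w$ and $a_1,\dots,a_N$, and it reads the columns that it needs from its input.

**Theorem 3.3** (Restatement of Theorem 1.3). *There is an absolute constant $C\ge1$ such that the following holds for every $\alpha\in(0,1/10]$ and every $\mathcal W$. Algorithm 3.1 is a $\mathcal W$-sampler, and Algorithm 3.2 asks at most*
$$\ell_0=C\,P\,b\,n^4e^{C\alpha^2K}$$
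*queries in $2P$ rounds. For every mechanism $\mathsf M$,*
$$\Pr\big[\mathsf M\text{ errs, or }\mathsf A_2\text{ exposes }PK\text{ records}\big]\ge1-1/n .$$
*The analyst runs in time $\mathrm{poly}(\ell_0)$. Given samples from $\mathcal W$, the sampler runs in time $\mathrm{poly}(\ell_0)\cdot\alpha^{-O((P-1)K)}$.*

Item 1 of Theorem 1.3 is the case $P=1$ and $K=\min\{n,\lfloor1/\alpha^2\rfloor\}$. Item 2 is the following corollary.

**Corollary 3.4.** *Let $r\ge2$, $\;\ell\ge(e^Crbn^4)^2$ and $n\ge r\ln\ell/\alpha^2$. There is a balanced adversary with a $\mathcal W$-sampler, $r$ rounds and $\ell$ queries that, against every $(\alpha,\beta)$-accurate mechanism, exposes at least $(r-1)\ln\ell/(8C\alpha^2)$ records with probability at least $1-\beta-1/n$.*

*Proof.* Take $P=\lfloor r/2\rfloor\ge(r-1)/2$ and $K=\lfloor\ln\ell/(2C\alpha^2)\rfloor$. Both are at most $n$. Since $\ln\ell\ge2C$, we have $K\ge1$, and so $K\ge\ln\ell/(4C\alpha^2)$. Finally, $\ell_0\le Crbn^4\sqrt\ell\le\ell$. ∎

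For the next corollary, recall the definition of [KMNS25]. An algorithm is *$(\varepsilon,\delta)$-Bayesian extraction-safe*, for a prior and a relation $R$, if every guess $y$ computed from its output satisfies
$$\Pr[R(\mathcal S,y)=1]\le e^\varepsilon\Pr[R(\mathcal S',y)=1]+\delta .$$
Here $\mathcal S$ is its input, and $\mathcal S'$ is a fresh sample from the same $\mathcal D$. Let $R(\mathcal S,y)=1$ mean that $y$ is the secret of a record in $\mathcal S$.

**Corollary 3.5.** *Take $P=K=1$ and uniform $\mathcal W$. Suppose that an algorithm outputs a model that assigns an answer to every query, and that these answers are $(1/10,\beta)$-accurate against $\mathsf A$. If the algorithm is $(\varepsilon,\delta)$-Bayesian extraction-safe for $\mathsf A_1$ and $R$, and $\beta+\delta+1/n\le1/2$, then $\varepsilon\ge b\ln2-\ln(2n)$.*

*Proof.* Run $\mathsf A_2$ on the model and let $y$ be its output. By Theorem 3.3, $\Pr[R(\mathcal S,y)=1]\ge1-\beta-1/n$. The secrets of $\mathcal S'$ are uniform and independent of $y$, so $\Pr[R(\mathcal S',y)=1]\le n2^{-b}$. ∎

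### 3.1 Proving Theorem 3.3

Fix a mechanism and its coins. Also fix the secrets $s_1,\dots,s_n$ and the tags $j_1,\dots,j_n$ of the sample, and assume that the tags are distinct. These values are independent of the tables and of the audit sets.

Let $G\subseteq[N]$ be the set of indices that no sampled record audits. For a given table, let $I\subseteq[n]$ be the set of sampled records whose tags are not blocked in it. Let $z_{i,t}$ be the $t$-th mark of record $i$ in that table, and put
$$Z_{J,t}=\sum_{i\in J}g(\theta_t,z_{i,t})\qquad\text{for }J\subseteq I .$$
Finally, let $\xi=2\exp(-m\tau^2/10^5)$.

We first record properties of the tables that do not involve the mechanism.

**Lemma 3.6.** *Each fixed table satisfies the following, except with probability $(4N+2^n)\xi$.*

- **(E1)** *For every $t$, each coordinate of $\mathrm E_{x\sim\mathcal D}[z_t]$ is within $\alpha$ of the same coordinate of $\mu(\theta_t)$.*
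- **(E2)** *For every $h\in[b]$, at most $2m$ indices $t$ have $h_t=h$, and at most $2n\eta m$ of them lie outside $G$.*
- **(E3)** *For every $J\subseteq I$ with $|J|\le K$,*
$$\frac1N\sum_{t\in[N]}(Z_{J,t}-\lambda/2)_+\le\frac{\lambda\kappa}8+\frac\kappa2 .$$

*Proof.* There are at most $2N+2b+2^n\le4N+2^n$ inequalities. We show that each fails with probability at most $\xi$.

(E1) Condition on $\theta_t$ and $h_t$, and fix a coordinate $c$. The population mean is $\frac1m\sum_jX_j$, where $j$ ranges over the unblocked tags and $X_j=\mathrm E_{s\sim\mathcal W}[e_t(j,s[h_t])_c]$. The $X_j$ are independent, lie in $[-1,1]$, and have mean $\mu(\theta_t)_c\in[-\frac12,\frac12]$. At most $PK\cdot2m/L\le\alpha m$ tags are blocked. Hence the expectation of the population mean is within $\alpha/2$ of $\mu(\theta_t)_c$. Apply Fact 2.2 with $(M,V,u)=(1,m,m\tau/2)$, and use $\tau\le\alpha$.

(E2) Both counts are sums of independent indicators. Their means are $m$ and at most $n\eta m$. Apply Fact 2.2 with $M=1$, taking $u=V=m$ for the first and $u=V=n\eta m\ge m\tau/160$ for the second.

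(E3) The tags are distinct. So, given $\theta_t$ and $h_t$, the variable $Z_{J,t}$ is a sum of at most $K$ independent centered variables in $[-2,2]$. By Fact 2.1,
$$\mathrm E(Z_{J,t}-\lambda/2)_+\le\int_{\lambda/2}^\infty e^{-u^2/(8K)}\,du\le\frac{8K}\lambda e^{-\lambda^2/(32K)}\le\frac{\lambda\kappa}8 .$$
The last step uses $\lambda^2\ge64K$ and $\lambda\ge64\gamma K$. The columns are independent, so we may apply Fact 2.2 with $(M,V,u)=(2n,2nN,N\kappa/2)$. The failure probability is at most $2e^{-N\tau^2/64}\le\xi$. ∎

The next lemma describes what the mechanism knows about a column that its sample does not audit.

**Lemma 3.7.** *Condition on the entire sample $\mathcal S$, and fix a table. Its columns $t\in G$ are independent, and each has the following distribution.*

1. *The angle $\theta_t$ has density $f_t(\theta)\propto\prod_{i\in I}p_\theta(z_{i,t})$.*
2. *The position $h_t$ is uniform and independent of $\theta_t$.*
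3. *Given $\theta_t$ and $h_t$, we have $e_t(j_i,s_i[h_t])=z_{i,t}$ for $i\in I$, and all other entries are i.i.d. from $p_{\theta_t}$.*

*Proof.* Condition first on the audit sets. Every remaining field of the sample is a function of a single column of a single table. The columns therefore stay independent after conditioning on these fields.

For $t\in G$, the only such fields are the marks $(z_{i,t})_{i\in I}$. Given $\theta_t=\theta$ and $h_t=h$, these are $|I|$ different entries of the column. Their likelihood is $\prod_{i\in I}p_\theta(z_{i,t})$, which does not depend on $h$, and they are independent of the other entries. Bayes' rule gives the three claims. ∎

Now consider a phase, with its table and its angles $a_1,\dots,a_N$. Write $\psi_t=\psi(a_t-\theta_t)$ and $\psi'_t=\psi'(a_t-\theta_t)$. Define the scores of a record $i\in I$ and of a triple $w$ by
$$\sigma_i=\frac1N\sum_{t\in G}\psi_t\,g(\theta_t,z_{i,t}),\qquad \Phi_G(w)=\frac1m\sum_{t\in G}F_t(w).$$
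A triple *belongs to* record $i\in I$ if it has the form $(j_i,h,s_i[h])$. A triple that belongs to no record of $I$ is *false*.

**Lemma 3.8.** *Conditioned on any value of $\mathcal S$, each executed phase satisfies the following, except with probability $(2N+1)\xi$.*

- **(E4)** $\sum_{i\in I}\sigma_i\ge\frac1N\sum_{t\in G}\psi'_t-\kappa/2$.
- **(E5)** *If $w$ belongs to record $i$, then $|\Phi_G(w)-\sigma_i|\le\tau/10$.*
- **(E6)** *If $w$ is false, then $|\Phi_G(w)|\le\tau/10$.*

*Proof.* The analyst is deterministic and the mechanism's coins are fixed, so $\mathcal S$ determines the whole transcript. In particular, it determines the table of the phase and all the $a_t$. Lemma 3.7 applies to this table, and the summands below are independent over $t\in G$. There are $2N$ triples, so it suffices to bound each failure probability by $\xi$.

(E4) The function $\theta\mapsto\psi(a_t-\theta)f_t(\theta)$ is Lipschitz and periodic, so its derivative integrates to zero over the circle. Also, $f_t'(\theta)/f_t(\theta)=\sum_{i\in I}g(\theta,z_{i,t})$. Therefore
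$$\mathrm E\big[\psi_tZ_{I,t}-\psi_t'\ \big|\ \mathcal S\big]=0 .$$
This variable is bounded in absolute value by $2n+\lambda\le74n$. Fact 2.2 with $(M,V,u)=(74n,74nN,N\kappa/2)$ gives failure probability at most $2e^{-N\tau^2/87616}\le\xi$.

(E5) Let $w=(j_i,h,s_i[h])$. When $h_t=h$, the entry appearing in $F_t(w)$ is $z_{i,t}$. Since $N=mb$,
$$N\big(\Phi_G(w)-\sigma_i\big)=\sum_{t\in G}\big(b\cdot\mathbf 1[h_t=h]-1\big)\,\psi_t\,g(\theta_t,z_{i,t}).$$
Each summand has mean zero, because $h_t$ is uniform and independent of $\theta_t$. Its absolute value is at most $2b$, and has expectation at most $4$. Fact 2.2 with $(M,V,u)=(2b,4N,N\tau/10)$ gives failure probability at most $2e^{-m\tau^2/3200}\le\xi$.

(E6) Let $w=(j,h,v)$ be false. Given $\theta_t$ and $h_t=h$, the entry $e_t(j,v)$ has distribution $p_{\theta_t}$. Thus $F_t(w)$ has mean zero. Apply Fact 2.2 to $N\Phi_G(w)=\sum_{t\in G}bF_t(w)$, with the same parameters as for (E5). ∎

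Call a phase *good* if its table satisfies (E1)–(E3), the phase satisfies (E4)–(E6), and all its answers have error at most $\alpha$. The next two lemmas hold for every good phase.

**Lemma 3.9.** *In a good phase, at least $K$ records $i\in I$ have $\sigma_i\ge\tau$.*

*Proof.* By accuracy and (E1), the pair of answers for column $t$ is within Euclidean distance $2\sqrt2\alpha$ of $\mu(\theta_t)$, a vector of length $1/2$. Hence the angular distance between $a_t$ and $\theta_t$ is at most $\arcsin(4\sqrt2\alpha)<9\alpha<\gamma$. By (1), $\psi_t'=\lambda\psi_t$ for all $t$. So (E4) gives
$$\sum_{i\in I}\sigma_i\ge\frac\lambda N\sum_{t\in G}\psi_t-\frac\kappa2. \tag{2}$$

Let $J=\{i\in I:\sigma_i\ge\tau\}$, and suppose that $|J|<K$. Since $0<\psi_t\le1$, we have $\psi_tZ_{J,t}\le\lambda\psi_t/2+(Z_{J,t}-\lambda/2)_+$. So (E3) gives
$$\sum_{i\in J}\sigma_i\le\frac\lambda{2N}\sum_{t\in G}\psi_t+\frac{\lambda\kappa}8+\frac\kappa2. \tag{3}$$

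By (E2), at most $2n\eta N\le N/4$ indices lie outside $G$. Subtracting (3) from (2), and using $\psi_t\ge\kappa$ and $\lambda\ge8$, we obtain
$$\sum_{i\in I\setminus J}\sigma_i\ \ge\ \frac{3\lambda\kappa}8-\frac{\lambda\kappa}8-\kappa\ \ge\ \kappa=n\tau .$$
The left side has at most $n$ terms, each smaller than $\tau$. This is a contradiction. ∎

**Lemma 3.10.** *In a good phase, no false triple is accepted, and every triple that belongs to a record with $\sigma_i\ge\tau$ is accepted.*

*Proof.* Fix the tables, the angles $a_t$ and a triple $w$. Let $\Phi(w)=\frac1m\sum_{t\in[N]}F_t(w)$. By (E2) and $|F_t(w)|\le2$,
$$|\Phi(w)-\Phi_G(w)|\le4n\eta\le\tau/10 .$$

Now draw a fresh record $x\sim\mathcal D$. Its estimate $\widehat\Phi_x(w)$ has mean $\Phi(w)$. By (E2), at most $2m$ of the values $F_t(w)$ are nonzero. Apply Fact 2.2 to the variables $\mathbf 1[t\in U]F_t(w)$, with $(M,V,u)=(2,4\eta m,\eta m\tau/10)$. This gives
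$$\Pr_{x\sim\mathcal D}\Big[|\widehat\Phi_x(w)-\Phi(w)|>\tau/10\Big]\le2e^{-\eta m\tau^2/3200}\le2e^{-19}<1/4 .$$

If $w$ is false, then by (E6) at least $3/4$ of the population has $\widehat\Phi_x(w)\le0.3\tau$. So $q_w(\mathcal D)\le1/4$, and the answer is at most $1/4+\alpha<1/2$.

If $w$ belongs to a record with $\sigma_i\ge\tau$, then by (E5) at least $3/4$ of the population has $\widehat\Phi_x(w)\ge0.7\tau$. So $q_w(\mathcal D)\ge3/4$, and the answer is at least $3/4-\alpha>1/2$. ∎

*Proof of Theorem 3.3.* The secret of a record is drawn from $\mathcal W$ regardless of the tables, so $\mathsf A_1$ is a $\mathcal W$-sampler.

A phase asks $4N=O(bn^4\kappa^{-3})$ queries, and
$$\ln(1/\kappa)=128\gamma^2K+16\gamma\sqrt K\le136\gamma^2K+8 .$$
This proves the bound $\ell_0$. If $P=1$ there is one table. Otherwise $L\le6(P-1)K/\alpha$, so there are at most $(6e/\alpha)^{(P-1)K}$ tables. Each has $2mN$ entries, and the running times follow.

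The sampled tags collide with probability at most $n^2/m$. Suppose that they are distinct. Apply Lemma 3.6 to the at most $2^n$ tables $B\subseteq\{j_i\bmod L:i\in[n]\}$, and Lemma 3.8 to the at most $n+1$ executed phases. The total failure probability is at most
$$\frac{n^2}m+8\cdot4^nN\xi\ \le\ \frac{n^2}m+16\cdot8^n\,m\,e^{-100n/\tau}\ \le\ \frac1{2n}.$$
Here we used $b\le2^n$, $\;10^7n^4\le m\le4\cdot10^7\tau^{-4}$ and $1/\tau\ge n\ge10$.

Assume that none of these failures occurs and that $\mathsf M$ does not err. We show by induction that each phase outputs the secrets of $K$ new sampled records, and adds to $B$ only the residues of their tags. If this holds for the earlier phases, then the current table is one of the tables above, so the current phase is good.

By Lemma 3.10, every accepted triple belongs to a record of $I$. As the tags are distinct, every decoded tag is some $j_i$ with $i\in I$, and its string is $s_i$. By Lemmas 3.9 and 3.10, at least $K$ tags are decoded. Records exposed earlier are blocked, so they are not in $I$. This completes the induction, and $PK$ records are exposed. ∎

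## 4 Posterior Sampling Limits Reconstruction

In this section we prove Theorem 1.4. Both mechanisms use the following symmetry. If $\mathcal T$ is a sample from $\mathcal D$, and $\mathcal D'$ is drawn from the posterior distribution of $\mathcal D$ given $\mathcal T$, then
$$(\mathcal D',\mathcal T)\ \text{ and }\ (\mathcal D,\mathcal T)\ \text{ are identically distributed.}\tag{4}$$
This remains true jointly with the analyst's coins, because the adversary is balanced.

> **Algorithm 4.1** (Mechanism for $r$ rounds).
>
> Let $n_0=\lceil8\ln(4\ell/\beta)/\alpha^2\rceil$. Split the first $rn_0$ records into batches $\mathcal S_1,\dots,\mathcal S_r$ of size $n_0$.
>
> 1. In round $i<r$, answer each query $q$ by $q(\mathcal S_i)$.
> 2. In round $r$, draw $\mathcal D'$ from the posterior given $\mathcal S_1,\dots,\mathcal S_r$, and answer each query $q$ by $q(\mathcal D')$.

**Theorem 4.2** (Restatement of Theorem 1.4). *Fix a $\mathcal W$-sampler.*

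1. *Let $n\ge rn_0$. Against every analyst with $r$ rounds and $\ell$ queries, Algorithm 4.1 is $(\alpha,\beta)$-accurate. The secrets outside $\mathcal S_1,\dots,\mathcal S_{r-1}$ are jointly independent of the analyst's view.*
2. *Consider the mechanism that draws $\mathcal D'$ from the posterior given $\mathcal S$ and always answers $q(\mathcal D')$. Against every analyst with $\ell$ adaptive queries, all its answers are within $\alpha$ of $q(\mathcal S)$, except with probability $2\ell e^{-\alpha^2n/2}$. All $n$ secrets are jointly independent of the analyst's view.*

*Proof.* We begin with Item 1. The queries of round $i$ are determined by the analyst's coins and $\mathcal S_1,\dots,\mathcal S_{i-1}$. Given $\mathcal D$, they are independent of $\mathcal S_i$. By Fact 2.1, each of them satisfies
$$\Pr\big[|q(\mathcal S_i)-q(\mathcal D)|>\alpha/2\big]\le2e^{-\alpha^2n_0/8}\le\beta/(2\ell).$$
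By (4), the same bound holds in round $r$ with $\mathcal D'$ in place of $\mathcal D$. Accuracy follows from the triangle inequality and a union bound.

The analyst's view is a function of its coins and of $(\mathcal D',\mathcal S_1,\dots,\mathcal S_{r-1})$. By (4), conditioned on these, $\mathcal S_r$ is an i.i.d. sample from $\mathcal D'$. By Definition 2.3 its secrets are then i.i.d. from $\mathcal W$. Conditioned further on $\mathcal S_r$ and $\mathcal D$, the unused records are i.i.d. from $\mathcal D$, so their secrets are also i.i.d. from $\mathcal W$.

For Item 2, all queries and answers are determined by $\mathcal D'$ and the analyst's coins. By (4), conditioned on these, $\mathcal S$ is an i.i.d. sample from $\mathcal D'$. Fact 2.1 and a union bound give the first claim, and Definition 2.3 gives the second. ∎

To expose more than $(r-1)n_0$ records of Algorithm 4.1, an analyst must include, in a list of at most $n$ strings, a secret that is independent of its view. For uniform $\mathcal W$ this has probability at most $n^22^{-b}$. Take $\beta=1/n$ and $b\ge3\log_2n$. Whenever $n\ge rn_0$ and $\ell$ is as in Corollary 3.4, the two bounds match: the number of records that a balanced adversary can force an accurate mechanism to expose is $\Theta((r-1)\log\ell/\alpha^2)$.

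## A Finite Precision

Three changes make the domain finite and the algorithms of Section 3 discrete.

**Stored angles.** The copy of a column in a record stores $\theta_t$ rounded to $O(\log N)$ bits. The analysis keeps using the exact angles. Lemma 3.7 is unchanged, since it concerns columns that the sample does not audit. Each $F_t(w)$ is $O(n)$-Lipschitz in $\theta_t$. So changing every angle by at most $\rho$ changes $\widehat\Phi_x(w)$ by $O(\rho nb/\eta)=O(\rho N)$. A query can therefore compute $\widehat\Phi_x(w)-\tau/2$ to within $\tau/10$. The proof of Lemma 3.10 leaves a margin of $\tau/5$ on both sides of the threshold.

**The analyst's angles.** It suffices to compute $a_t$ to within $\alpha$. The proof only uses that $a_t$ is determined by the transcript and that, in a good phase, its distance from $\theta_t$ is less than $\gamma=9\alpha+\alpha$.

**The sampler's coins.** The rounded tables determine $\mathcal D$. Tags and audit sets can be sampled exactly, because $m$ and $\eta$ are powers of two. Using polynomially many bits of precision, the sampler can draw the rounded tables within statistical distance $1/(2n)$ of their ideal distribution. Adding this to the failure probability $1/(2n)$ from Section 3.1 gives the bound $1/n$ of Theorem 3.3.
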